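# Offline Policy Learning under System Heterogeneity without an Error Floor: An Unbiased Update and Its Convergence Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) often has to produce one controller from demonstrations recorded on many different systems. For heterogeneous linear quadratic regulators, the HeFLO theorem shows that behaviour-cloning regularisation keeps every iterate stabilising. However, it assumes an accurate critic, and its bound has an error floor that persists with unlimited data. We remove both the assumption and the floor for Gaussian resets and linear-Gaussian experts whose gains are unknown and configuration-specific. The main tool is an exactly unbiased, closed-form estimate of the infinite-horizon cost that needs only $3n_x+2n_u+8$ transitions from a system. The resulting iterates stabilise every configuration and converge geometrically. With $m$ systems and $N$ episodes per system, the remaining error tends to zero as $m\to\infty$ with $N$ fixed, without requiring the heterogeneity $h$ to be small. When an $\mathcal H_\infty$ coverage coefficient is below one, the error is $O(h^2/m+1/(mN))$. We prove that this rate is minimax optimal, that the threshold one cannot be raised, and that fewer than $n_x$ transitions per system can force a floor on every learner.

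## 1 Introduction

Offline RL (Levine et al., 2020) improves a policy using recorded data alone, which makes it attractive when experiments on the plant are expensive or dangerous. The records often come from a fleet whose members have different physical parameters and different controllers. A natural goal is then one policy with small average cost over the fleet, as in domain randomisation (DR) (Tobin et al., 2017).

HeFLO (Anonymous, 2026) pursues this goal with an actor–critic update and a flow-based behaviour-cloning regulariser (Park et al., 2025). Its main theorem, for linear quadratic regulators (LQR), gives stability during training and geometric convergence up to an error with four sources. The configuration-sampling error decreases as more systems are observed. The critic error is bounded only by assumption. The other two, distribution shift and heterogeneity coupling, do not tend to zero with more data. We call an error that survives as the number of systems grows a *floor*.

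### 1.1 Technical challenges and contributions

The cost is a nonlinear function of the dynamics and has poles at the stability boundary. Pooling transitions across systems loses information about its average. Fitting each system separately leaves a bias that averaging over systems does not reduce, and truncating the horizon does the same. We need an estimate with no bias at all from a bounded number of noisy transitions. Our contributions are as follows.

1. **An exactly unbiased cost estimate.** A change of variables in the frequency domain produces the poles of the cost without approximation (Proposition 1).
2. **Stability and convergence without a floor.** Theorem 1 keeps the objective and both conclusions of the HeFLO theorem. It needs no critic assumption and weaker conditions on the regulariser, and its error vanishes as $m\to\infty$.
3. **Lower bounds.** Theorem 2 shows that the rate and the coverage threshold are optimal. It also shows that the number of transitions per system has the optimal order when $n_u=O(n_x)$.

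### 1.2 Related Work

**Offline RL and learning from demonstration.** The closest result is Theorem 1 of Anonymous (2026), from which we take the objective and the idea of confining iterates to a sublevel set. Manna et al. (2025) analyse the same regulariser for one system with exact gradients. Ni et al. (2022) estimate off-policy gradients for a single Markov decision process.

**Heterogeneity and domain randomisation.** Fujinami et al. (2025) prove global convergence of policy gradient for DR under small heterogeneity, with an $O(m^{-1/2})$ excess-cost bound from $m$ exactly known systems. Later work treats resampled systems (Nguyen-Le & Matni, 2026), policy iteration (Pasdar & Adib Yaghmaie, 2026), history-dependent policies (Fujinami et al., 2026) and federated updates (Lee & Matni, 2026). These methods use the models or gradients of individual systems. Here each system is seen only through a few noisy transitions.

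**Random coefficients and unbiased estimation.** Distributions and moments of random regression coefficients are studied by Beran & Hall (1992), Arellano & Bonhomme (2012) and Botosaru & Powell (2026). Masten (2018) shows that joint laws can be unidentified when equations share regressors. Our estimate combines three known ideas:

- inverse-density weighting of a full-support regressor (Lewbel, 2000), whose rate depends on relative tails (Khan & Tamer, 2010);
- the Jacobian identity behind the Kac–Rice formula (Azaïs & Wschebor, 2009);
- determinant-preserving random matrices (Dereziński et al., 2020).

We also use median-of-means (Nemirovsky & Yudin, 1983) and moment-matching priors (Cai & Low, 2011). To our knowledge, the unbiased LQR estimate and its $\mathcal H_\infty$ threshold are new.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $M^*$ for the conjugate transpose. Set $n_z=n_x+n_u$. The law $\mathcal{CN}(0,\Sigma)$ is that of $(\xi_1+\mathrm i\xi_2)/\sqrt2$ for independent $\xi_1,\xi_2\sim\mathcal N(0,\Sigma)$. Its density on $\mathbb C^n$ is $\pi^{-n}(\det\Sigma)^{-1}e^{-\xi^*\Sigma^{-1}\xi}$.

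A configuration $\delta\sim\rho_\delta$, taking values in a compact set $\mathcal S_\delta$, determines the system

$$x_{t+1}=A(\delta)x_t+B(\delta)u_t+\omega_t,\qquad \omega_t\sim\mathcal N(0,\Sigma_\omega(\delta)).$$

The matrices are continuous in $\delta$, and $\Sigma_\omega\succ0$. The heterogeneity $h$ is the diameter of the set of triples $(A,B,\Sigma_\omega)$ in the sum of the three operator norms. The stage cost is $x^\top R_xx+u^\top R_uu$, with known $R_x\succeq0$ and $R_u\succ0$.

Policies are $u=-Kx+\eta$, where $\eta\sim\mathcal N(0,\Sigma_\eta)$. Put

$$A_K=A-BK,\qquad \Sigma_h=B\Sigma_\eta B^\top+\Sigma_\omega,\qquad R_K=R_x+K^\top R_uK.$$

Let $\mathcal K$ be the set of gains that stabilise every configuration. For $K\in\mathcal K$, Parseval's identity gives the stationary covariance as

$$\Sigma^K(\delta)=\sum_{t\ge0}A_K^t\Sigma_h(A_K^t)^\top=\mathbb E_\lambda\big[M^{-1}\Sigma_hM^{-*}\big],\qquad M:=\lambda I-A_K, \tag{2.1}$$

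where $\lambda$ is uniform on the complex unit circle. The average cost is $J_\delta(K)=\mathrm{Tr}(R_K\Sigma^K(\delta))+\mathrm{Tr}(R_u\Sigma_\eta)$, set to $+\infty$ if $A_K$ is unstable. The deployment cost and regularised objective are

$$J(K)=\mathbb E_\delta J_\delta(K),\qquad \mathcal L(K)=J(K)+\tfrac\alpha2\mathcal R(K). \tag{2.2}$$

Here $\mathcal R(K)$ is the dataset average of $\|-Kx+\eta-\mu_{\theta_b}(x,\eta)\|^2$ for a fitted flow model $\mu_{\theta_b}$. The Hessian of $\mathcal R/2$ is $\Delta\mapsto\Delta\Sigma_{\mathcal D}$, where the empirical state moment $\Sigma_{\mathcal D}$ has eigenvalues in $[\sigma_{\min},\sigma_{\max}]$. For a fixed compact set $\mathcal B\subset\mathcal K$, define

$$L_J=\sup_{\mathcal B}\|\nabla^2J\|,\qquad L=L_J+\alpha\sigma_{\max},\qquad \mathcal L^\star=\min_{\mathcal B}\mathcal L.$$

**The HeFLO theorem.** Take $\mathcal B$ to be a Frobenius ball of radius $r'$ about a gain $K_b$ with $\mathcal R(K_b)\le\epsilon_b^2$. Put $D'=(\sqrt{\sigma_{\min}}r'-\epsilon_b)^2$ and $\mu=\alpha\sigma_{\min}-L_J$. Anonymous (2026) assumes a critic with uniform error $\epsilon_Q$, together with

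$$\epsilon_b<\sqrt{\sigma_{\min}}r',\quad \mathcal R(K_0)<D',\quad \alpha>\max\Big\{\frac{2(J(K_0)+4\varepsilon_{\rm tot}^2/\mu)}{D'-\mathcal R(K_0)},\frac{2L_J}{\sigma_{\min}}\Big\}. \tag{2.3}$$

The conclusion is that the iterates remain in $\mathcal B$ and approach $\mathcal L^\star$ geometrically, up to $3\varepsilon_{\rm tot}^2/\mu$, where

$$\varepsilon_{\rm tot}=2G\epsilon_{\rm cov}+2\epsilon_{\rm het}+c_1\epsilon_Q+c_4\epsilon_m. \tag{2.4}$$

These are the distribution-shift, heterogeneity, critic and configuration-sampling terms. Only the last is shown to vanish.

## 3 Offline Policy Learning with an Unbiased Cost Estimate

### 3.1 Demonstration data

As in the HeFLO data-generation procedure, we draw $m$ independent configurations, and an expert for each one runs $N$ episodes from random initial states. The learner knows which episodes share a configuration. It knows neither the system matrices nor the expert gains.

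We use only the first transition $(x,u,x')$ of each episode, so episodes may have any length. A *batch* consists of

$$N_0=3n_x+2n_u+8$$

such transitions from one configuration.

### 3.2 Cost estimate and update direction

Fix $\tau\in(0,\frac12)$. Also fix a smooth, compactly supported kernel $\psi:\mathbb C^{n_z}\to\mathbb R$ with

$$\int\psi(y)\,dy=1,\qquad \int\psi(y)\,yy^*\,dy=\mathrm{diag}(0,\Sigma_\eta). \tag{3.1}$$

For example, take $\psi=2\psi_1-\psi_2$, where $\psi_1,\psi_2$ are smooth, compactly supported probability densities with second moments $\mathrm{diag}(I,\Sigma_\eta)$ and $\mathrm{diag}(2I,\Sigma_\eta)$. The kernel does not shrink with the sample size.

For each batch, draw $\lambda$ uniformly on the unit circle. Split the batch into parts of sizes $n_z+2$, $n_z+2$, $n_x+2$ and $2$.

**Two determinants.** On each of the first two parts, regress $x'$ on $(x,u)$ by least squares to obtain $(\hat A_i,\hat B_i)$. Set

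$$D_i(K)=\det(\lambda I-\hat A_i+\hat B_iK),\qquad i=1,2.$$

**A transition free of the expert's gain.** Arrange the third part as the columns of matrices $\mathbf X,\mathbf U,\mathbf X'$. Using $\mathbf X$ alone, choose real orthonormal vectors $a_1,a_2\in\ker\mathbf X$, and put $a=(a_1+\mathrm ia_2)/\sqrt2$. The combination $(0,\mathbf Ua,\mathbf X'a)$ starts at the origin, so for a linear expert its action is pure exploration noise.

**A complex transition.** Let $(x^c,u^c,x'^c)$ be the first transition of the last part plus $\mathrm i$ times the second, divided by $\sqrt2$. Define

$$X=\sqrt\tau\,x^c,\quad V=\sqrt{1-\tau}\,\mathbf Ua,\quad U=\sqrt\tau\,u^c+V,\quad X'=\sqrt\tau\,x'^c+\sqrt{1-\tau}\,\mathbf X'a.$$

Let $\nu$ be the density of $\mathcal{CN}(0,\mathrm{diag}(\tau\Sigma_0,(1-\tau)\Sigma_\eta))$, where $\Sigma_0$ is the reset covariance. The batch estimate is

$$\hat J(K)=\mathrm{Re}\big[D_1(K)\overline{D_2(K)}\big]\,T(K)+\mathrm{Tr}(R_u\Sigma_\eta),\qquad T(K)=\frac{\psi(\lambda X-X',\,U+KX)}{\nu(X,V)}\,X^*R_KX. \tag{3.2}$$

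**Why this formulation.** Division by $\nu$ converts the law of $(X,V)$ to Lebesgue measure. The kernel then selects transitions that look like a steady oscillation at frequency $\lambda$ under the gain $K$. Their weighted cost is the spectral density in (2.1), multiplied by the Jacobian $|\det M|^{-2}$. The two determinants cancel this Jacobian in expectation.

**Algorithm 1** Flow-regularised offline policy learning with an unbiased cost estimate

1. Given a failure probability $p\in(0,\frac12]$, let $q$ be the smallest odd integer with $q\ge8\log(1/p)$.
2. Form $q$ disjoint groups of $\lfloor m/q\rfloor$ configurations. Split each configuration's episodes into $\lfloor N/N_0\rfloor$ batches, discarding remainders.
3. Let $\bar J_i$ be the average of (3.2) over group $i$. Let $\hat g(K)$ be the entrywise median of $\nabla\bar J_1(K),\dots,\nabla\bar J_q(K)$.
4. Fit the flow model and iterate $K_{k+1}=K_k-\gamma\big(\hat g(K_k)+\frac\alpha2\nabla\mathcal R(K_k)\big)$.

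## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Demonstrations).** *Given the configurations, the episodes are independent. Each starts at $x\sim\mathcal N(0,\Sigma_0)$ with action $u=-K_\delta x+\eta$, where $\eta\sim\mathcal N(0,\Sigma_\eta)$ and $x,\eta,\omega$ are independent. The matrices $\Sigma_0,\Sigma_\eta\succ0$ are known. The gains $K_\delta$ are unknown and uniformly bounded.*

The experts need not be optimal or close to one another. Remark 4 removes the need to know $\Sigma_0$.

**Assumption 2 (Gradient dominance).** *For some $\mu\in(0,L]$, we have $\|\nabla\mathcal L(K)\|_F^2\ge2\mu(\mathcal L(K)-\mathcal L^\star)$ on $\mathcal B$.*

This follows from (2.3) by strong convexity. It can also hold with $\alpha=0$ (Corollary 1).

**Coverage.** Define

$$\Lambda=\frac{\Sigma_0^{-1}}{\tau}+\frac{(K-K_\delta)^\top\Sigma_\eta^{-1}(K-K_\delta)}{1-2\tau},\qquad \kappa(\mathcal B)=\sup_{K\in\mathcal B,\ \delta\in\mathcal S_\delta,\ |\lambda|=1}\big\|\Lambda^{1/2}M^{-1}\Sigma_\omega^{1/2}\big\|^2. \tag{4.1}$$

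This squared $\mathcal H_\infty$ norm is always finite. It compares the closed-loop response to process noise with the excitation in the data. For any fixed family of matrices $(A,B)$, it is below one when the process noise is small enough. The second term of $\Lambda$ measures distance from the experts, which behaviour cloning is designed to limit.

Constants $C$ may depend on the dimensions, $R_x,R_u,\Sigma_0,\Sigma_\eta,\tau,\psi,\mathcal B$, the exponent $s$ and margin $1-s\kappa(\mathcal B)$ below, and uniform bounds on $\|A\|,\|B\|,\|\Sigma_\omega\|,\|K_\delta\|,\|M^{-1}\|$. They do not otherwise depend on $m,N,h,p$ or $\alpha$.

### 4.2 The update direction and the deployment gradient

**Proposition 1 (Exact unbiasedness).** *Under Assumption 1, for every $K\in\mathcal K$ and $\delta\in\mathcal S_\delta$,*

$$\mathbb E[\hat J(K)\mid\delta]=J_\delta(K).$$

*If $s\in(0,1]$ and $s\kappa(\mathcal B)<1$, then $\hat J$ and each of its derivatives have conditional moments of order $1+s$ that are bounded uniformly on $\mathcal B\times\mathcal S_\delta$.*

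**Proposition 2 (Uniform gradient error).** *Suppose in addition that $N\ge N_0$ and $m\ge q$. With probability at least $1-p$,*

$$\sup_{K\in\mathcal B}\|\hat g(K)-\nabla J(K)\|_F^2\le\varepsilon^2:=C\left[\frac{h^2q}{m}+\Big(\frac q{mN}\Big)^{2s/(1+s)}\right]. \tag{4.2}$$

The proofs are in Appendices A.2 and A.3.

### 4.3 Main result

**Theorem 1 (Stability and convergence without a floor).** *Let Assumption 1 hold, with $N\ge3n_x+2n_u+8$ and $m\ge q$. Choose $s\in(0,1]$ with $s\kappa(\mathcal B)<1$, and define $\varepsilon$ by (4.2). With probability at least $1-p$, the following holds simultaneously for every flow model, $\alpha\ge0$, step size $0<\gamma\le1/L$ and $K_0\in\mathcal B$ satisfying Assumption 2 and*

$$\max\Big\{\mathcal L(K_0),\ \mathcal L^\star+\frac{\varepsilon^2}{2\mu}\Big\}<\min_{\partial\mathcal B}\mathcal L. \tag{4.3}$$

*(i) **Stability during learning.** All iterates of Algorithm 1 lie in $\mathcal B$, so each of them stabilises all configurations in $\mathcal S_\delta$.*

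*(ii) **Convergence.** For all $k\ge0$,*

$$\mathcal L(K_k)-\mathcal L^\star\le(1-\gamma\mu)^k\big(\mathcal L(K_0)-\mathcal L^\star\big)+\frac{\varepsilon^2}{2\mu}. \tag{4.4}$$

*Whatever the coverage, $\varepsilon\to0$ polynomially as $m\to\infty$ with $N$ fixed. If $\kappa(\mathcal B)<1$, one may take $s=1$, which gives*

$$\varepsilon^2\le C\log(1/p)\Big(\frac{h^2}{m}+\frac1{mN}\Big). \tag{4.5}$$

The proof is in Appendix A.4. The algorithm does not use $s$, $\kappa$ or $h$.

**Remark 1 (Comparison with HeFLO).** The conditions (2.3), with $\varepsilon$ or any larger number in place of $\varepsilon_{\rm tot}$, imply (4.3). Indeed, the triangle inequality gives $\mathcal R\ge D'$ on and outside the boundary of the ball. Hence $K_0\in\mathcal B$, and on the boundary

$$\mathcal L\ge\tfrac\alpha2D'>\mathcal L(K_0)+4\varepsilon^2/\mu.$$

Theorem 1 therefore covers HeFLO's regularisation regime and replaces all of (2.4) by the vanishing quantity (4.2).

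**Remark 2 (Coverage near the solution suffices).** Let $\mathcal B'\subset\mathcal B$ be a fixed compact set with $\kappa(\mathcal B')<1$. Suppose it contains $\{K\in\mathcal B:\mathcal L(K)\le\mathcal L^\star+\varepsilon^2/\mu\}$. By (4.4), the iterates eventually remain in $\mathcal B'$. Applying Proposition 2 there, and using the one-step bound (A.6), gives the limiting error (4.5) with probability at least $1-2p$.

**Corollary 1 (Sufficient conditions).** *Assumption 2 and (4.3) hold in each of the following cases.*

*(a) **Any heterogeneity.** Let $\mathcal B$ be the ball in Section 2, with $\sigma_{\min}>0$ and $r_0:=r'-\epsilon_b/\sqrt{\sigma_{\min}}>0$. Take $K_0=\arg\min\mathcal R$ and*

$$\mu=\alpha\sigma_{\min}-L_J>\frac2{r_0}\max\{\|\nabla J(K_0)\|_F,\varepsilon\}.$$

*(b) **No regulariser.** Let $R_x\succ0$ and $\alpha=0$. Let $K_0$ stabilise a nominal system with cost $J^\circ$, and take $\mathcal B=\{J^\circ\le J^\circ(K_0)+1\}$. Suppose the family is sufficiently close to the nominal system and $\varepsilon$ is sufficiently small. In this case $\mathcal L^\star$ is the global minimum of the deployment cost $J$.*

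The proof is in Appendix A.5.

### 4.4 Lower bounds

Call a class of distributions $\rho_\delta$ *regular* if Assumptions 1 and 2 hold with $\alpha=0$ and common constants, $\mathcal B$ contains the global minimiser, and (4.3) holds uniformly for all sufficiently small $\varepsilon$. Say that an error $r$ is *unavoidable* if every learner, on some distribution in the class, has $J(\hat K)-\min J\ge r$ with probability at least $1/4$. The learner may know the class and the expert gains.

**Theorem 2 (Optimality).** *There are regular classes with the following properties, where $c,c_N,h_0$ denote positive constants.*

*(a) **The rate.** For a scalar class with one-step episodes and $\kappa(\mathcal B)<1$, the error $c(h^2/m+1/(mN))$ is unavoidable among distributions of heterogeneity at most $h$. This holds for all $m,N\ge1$ and $h\le h_0$.*

*(b) **The coverage threshold.** For every $\kappa_0>1$, there are $\tau$, a scalar class with one-step episodes and $\kappa(\mathcal B)\le\kappa_0$, and $\beta<1$ such that the error $c_Nm^{-\beta}$ is unavoidable for all $m,N\ge1$.*

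*(c) **The number of transitions.** For every $n\ge2$, there is a class with $n_x=n_u=n$ and $\kappa(\mathcal B)<1$ with the following property. If each configuration supplies at most $n-1$ transitions, then the error $ch^{2n}$ is unavoidable among distributions of heterogeneity at most $h$, for every $h\le h_0$ and every $m$.*

The proof is in Appendix A.6.

**Remark 3 (The update has to change).** For $n=2$, the two distributions used in (c) generate the same law for each individual transition, regardless of episode length. Any method whose large-sample limit depends only on the pooled transition law therefore has a floor of at least $ch^4$ on one of them. This includes training a critic on pooled minibatches.

### 4.5 Limitations

(i) *Data model:* Assumption 1 replaces the critic assumption with a specific sampling model. Nonlinear experts, bounded resets and a single episode per system are not covered. (ii) *Poor coverage:* for $\kappa\ge1$, the exponent in (4.2) is not claimed to be optimal. (iii) *Long episodes:* later transitions are unused, and parts (a) and (b) of Theorem 2 concern one-step episodes. (iv) *Regularisation:* for $\alpha>0$, the target remains the minimiser of $\mathcal L$, and the required $\alpha$ depends on unknown quantities. (v) *Constants:* they may be large, especially in high dimension or near the threshold. We report no experiments.

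## 5 Conclusion

For heterogeneous LQR with Gaussian resets and linear-Gaussian experts, a number of transitions linear in the dimension gives an unbiased estimate of each system's infinite-horizon cost. This removes the critic assumption and the error floor from the HeFLO guarantee while preserving stability during learning. Below a sharp $\mathcal H_\infty$ coverage threshold, the resulting rate is minimax optimal. The optimal exponent above that threshold remains open.

## A Proof of Theoretical Results

### A.1 Setup and notation

The resolvent identity makes $M^{-1}$ uniformly Lipschitz in $K$ near $\mathcal B$. We can therefore cover $\mathcal B$ by finitely many closed cubes whose union $\mathcal B^+$ lies in $\mathcal K$ and satisfies $s\kappa^+<1$, where $\kappa^+=\kappa(\mathcal B^+)$. The cubes depend only on the quantities listed in Section 4.1. We prove the estimates on $\mathcal B^+$. The symbol $\partial$ denotes a partial derivative in $K$ of any fixed order, including zero.

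In Appendix A.2 we condition on $\delta$ and $\lambda$ until the last step.

### A.2 Unbiasedness and moments

**Lemma 1 (Least squares preserves determinants).** *For $i=1,2$, we have $\mathbb ED_i(K)=\det M$ and $\mathbb E|\partial D_i(K)|^2\le C$.*

*Proof.* Let $Z$ be the $n_z\times(n_z+2)$ matrix of state–action pairs. Put $G=ZZ^\top$ and $S_K=[I;-K]$. Conditionally on $Z$, the least-squares error has the law of $\Sigma_\omega^{1/2}\Xi G^{-1/2}$, where $\Xi$ is independent of $Z$ and has independent standard normal entries. Thus, as a polynomial in $K$,

$$D_i(K)\overset d=\det\big(M-\Sigma_\omega^{1/2}\Xi G^{-1/2}S_K\big).$$

Expand the determinant of this sum in minors and apply Cauchy–Binet. The difference from $\det M$ is a finite sum of terms

$$P(K)\cdot(\text{a }k\times k\text{ minor of }\Xi)\cdot(\text{a }k\times k\text{ minor of }G^{-1/2}),\qquad k\ge1,$$

where $P$ is a deterministic polynomial with bounded coefficients. Each minor of $\Xi$ has mean zero and second moment $k!$. Both claims follow once the minors of $G^{-1/2}$ have bounded second moments.

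By Cauchy–Binet, their squares sum to at most $\det(I+G^{-1})$. The covariance $\Gamma$ of $(x,u)$ satisfies $\Gamma\succeq cI$, since $K_\delta$ is bounded. Write $G=\Gamma^{1/2}G_0\Gamma^{1/2}$, where $G_0$ is the Gram matrix of $n_z$ independent standard Gaussian vectors in $\mathbb R^{n_z+2}$. Then $\det(I+G^{-1})\le C\det(I+G_0^{-1})$.

The last determinant is the sum of the principal minors of $G_0^{-1}$. By Jacobi's identity and Gram–Schmidt, a principal minor of order $k$ is distributed as $1/(\chi^2_3\chi^2_4\cdots\chi^2_{k+2})$, with independent factors. Its mean is $1/k!$, which completes the proof. ∎

We next describe the complex transition. Given $\mathbf X$, the vectors $a_1,a_2$ are fixed and orthonormal, and $\mathbf Xa=0$. Hence $\mathbf Ua\sim\mathcal{CN}(0,\Sigma_\eta)$ and $\mathbf X'a-B\mathbf Ua\sim\mathcal{CN}(0,\Sigma_\omega)$ are independent. It follows that

$$U=-K_\delta X+\xi+V,\qquad X'=AX+BU+w, \tag{A.1}$$

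where $(X,V)$ has density $\nu$, $\xi\sim\mathcal{CN}(0,\tau\Sigma_\eta)$, $w\sim\mathcal{CN}(0,\Sigma_\omega)$, and these three objects are independent.

**Lemma 2 (Change of variables).** *Let $Y=(\lambda X-X',U+KX)$. For $y=(y_1,y_2)\in\mathbb C^{n_x}\times\mathbb C^{n_u}$, put*

$$X(y)=M^{-1}(w+y_1+By_2),\qquad V(y)=y_2-\xi-(K-K_\delta)X(y).$$

*For every measurable $F\ge0$,*

$$\mathbb E\frac{F(X,V,Y)}{\nu(X,V)}=\frac1{|\det M|^2}\int\mathbb E\,F(X(y),V(y),y)\,dy. \tag{A.2}$$

*The identity also holds for signed $F$ when it is finite for $|F|$.*

*Proof.* Given $(\xi,w)$, the left side is a Lebesgue integral in $(X,V)$. By (A.1),

$$Y_2=(K-K_\delta)X+\xi+V,\qquad Y_1=MX-BY_2-w.$$

The affine maps $(X,V)\mapsto(X,Y_2)$ and $(X,Y_2)\mapsto(Y_1,Y_2)$ have complex determinants $1$ and $\det M$. Their composition has real Jacobian $|\det M|^2$ and inverse $y\mapsto(X(y),V(y))$. Change variables and average over $(\xi,w)$. ∎

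**Lemma 3 (Moments of the weighted transition).** *We have $\mathbb E|\partial T(K)|^{1+s}\le C$.*

*Proof.* Let $\psi$ be supported in $\{\|y\|\le R\}$. A derivative of order $r$ satisfies

$$|\partial T|\le C(1+\|X\|)^{r+2}\,\mathbf 1\{\|Y\|\le R\}/\nu(X,V).$$

Since $1+s\le2$, Lemma 2 gives

$$\mathbb E|\partial T|^{1+s}\le C\sup_{\|y\|\le R}\mathbb E\big[(1+\|X(y)\|)^{2r+4}\,\nu(X(y),V(y))^{-s}\big].$$

On this set of $y$, the pair $(X(y),V(y))$ differs from $(X(0),V(0))$ by a bounded vector. Any increase in the Gaussian exponent absorbs both this shift and the polynomial factor. Thus, for any $s'>s$, the last display is at most

$$C\,\mathbb E\exp\Big(\frac{s'}{\tau}\|\Sigma_0^{-1/2}X(0)\|^2+\frac{s'}{1-\tau}\|\Sigma_\eta^{-1/2}V(0)\|^2\Big). \tag{A.3}$$

For $\tilde\xi\sim\mathcal{CN}(0,\tau I_{n_u})$ and $t\tau<1$, completing the square gives

$$\mathbb Ee^{t\|\tilde\xi+v\|^2}=(1-t\tau)^{-n_u}e^{t\|v\|^2/(1-t\tau)}.$$

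Apply this to $\xi$ with $t=s'/(1-\tau)$. It is valid for $s'$ near $s$, because $1-\tau-s\tau\ge1-2\tau>0$. The exponent that remains is

$$\frac{s'}\tau\|\Sigma_0^{-1/2}X(0)\|^2+\frac{s'\,\|\Sigma_\eta^{-1/2}(K-K_\delta)X(0)\|^2}{1-\tau-s'\tau}\le s''X(0)^*\Lambda X(0),$$

where $s''=s'\max\{1,(1-2\tau)/(1-\tau-s'\tau)\}$. As $s'\downarrow s$, we have $s''\to s$. Choose $s'$ so that $s''\kappa^+<1$.

Finally, $X(0)=M^{-1}w$, so (4.1) bounds the exponent by $s''\kappa^+\|\Sigma_\omega^{-1/2}w\|^2$. Its exponential has mean $(1-s''\kappa^+)^{-n_x}<\infty$. ∎

**Proof of Proposition 1.** Given $(\delta,\lambda)$, the functions $D_1,D_2,T$ are independent. The Leibniz rule and Lemmas 1 and 3 give the moment bound. For an arbitrary $K\in\mathcal K$, integrability follows by taking $\mathcal B=\{K\}$ and $s$ small enough.

Apply (A.2) with $F=\psi(Y)X^*R_KX$. By (3.1) and $\mathbb Ew=0$,

$$\int\psi(y)\,\mathbb E[X(y)X(y)^*]\,dy=M^{-1}(\Sigma_\omega+B\Sigma_\eta B^\top)M^{-*}.$$

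Therefore

$$\mathbb ET=\frac{\mathrm{Tr}(R_KM^{-1}\Sigma_hM^{-*})}{|\det M|^2},\qquad \mathbb E[D_1\overline{D_2}]=|\det M|^2. \tag{A.4}$$

Multiply these identities, average over $\lambda$, and use (2.1). ∎

### A.3 Proof of Proposition 2

Put $d=n_xn_u$. Apply the inequality $\sup_I|f|\le|I|^{-1}\int_I|f|+\int_I|f'|$ in each coordinate of each cube. For smooth $F$, this gives

$$\sup_{\mathcal B^+}|F|\le C\sum_{|\mathbf k|\le d}\int_{\mathcal B^+}|\partial^{\mathbf k}F|. \tag{A.5}$$

In particular, every derivative of $\hat J$ has an integrable supremum. We may therefore differentiate under the expectation, obtaining $\mathbb E[\partial\hat J\mid\delta]=\partial J_\delta$.

Fix a group. Write $m'=\lfloor m/q\rfloor$ and $n'=\lfloor N/N_0\rfloor$, and let $J^{(i)}$ be the average of $J_\delta$ over its configurations.

*Step 1: transition noise.* The inequality of von Bahr & Esseen (1965) states that independent centred real variables satisfy $\mathbb E|\sum_jW_j|^r\le2\sum_j\mathbb E|W_j|^r$ for $1\le r\le2$. Given the configurations, the $m'n'$ batches are independent. Taking $r=1+s$ yields

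$$\mathbb E|\partial\bar J_i(K)-\partial J^{(i)}(K)|\le C(m'n')^{-s/(1+s)}.$$

*Step 2: configuration sampling.* Each $\partial J_\delta(K)$ is a polynomial in the entries of $K,A,B,\Sigma_\omega$ and $(I-A_K\otimes A_K)^{-1}$. The last matrix is uniformly bounded, by the integral representation (2.1) of the Lyapunov solution. The resolvent identity therefore gives $|\partial J_\delta-\partial J_{\delta'}|\le Ch$. By independence,

$$\mathbb E|\partial J^{(i)}(K)-\partial J(K)|\le Ch/\sqrt{m'}.$$

*Step 3: uniformity and confidence.* Apply (A.5) to each gradient entry to obtain

$$\mathbb E\sup_{\mathcal B}\|\nabla\bar J_i-\nabla J\|_F\le\varepsilon_0:=C\big(h/\sqrt{m'}+(m'n')^{-s/(1+s)}\big).$$

By Markov's inequality, this supremum exceeds $4\varepsilon_0$ with probability at most $1/4$. The groups are independent, so Hoeffding's inequality shows that a majority meet the bound with probability at least $1-e^{-q/8}\ge1-p$. On that event, every entry of the median has error at most $4\varepsilon_0$, at every $K\in\mathcal B$. Since $m'\ge m/(2q)$ and $n'\ge N/(2N_0)$, this proves (4.2). ∎

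**Remark 4 (Unknown reset covariance).** Each group may replace $\Sigma_0$ in $\nu$ by the sample covariance $\hat\Sigma$ of its resets, provided $m'N$ exceeds a constant. For $\Sigma$ in a small cube about $\Sigma_0$, the corresponding reciprocal density and its $\Sigma$-derivatives are bounded by $Ce^{\iota\|X\|^2}/\nu$, where $\iota>0$ can be made arbitrarily small. The slack $s'>s$ in (A.3) absorbs this factor. Applying (A.5) in $(K,\Sigma)$ shows that $\nabla\bar J_i$ is Lipschitz in $\Sigma$, uniformly in $K$, with a random constant of bounded mean. Also, $\mathbb E\|\hat\Sigma-\Sigma_0\|\le C/\sqrt{m'N}$. Two applications of Markov's inequality bound the added error by $C/\sqrt{m'N}$ outside an event of probability $1/8$. Using $8\varepsilon_0$ in Step 3 then gives (4.2) with a larger constant.

### A.4 Proof of Theorem 1

Work on the event of Proposition 2, which does not involve $\alpha$, $K_0$ or the flow model. On $\mathcal B$, the update direction $v$ satisfies $\|v-\nabla\mathcal L\|_F\le\varepsilon$. Put $f=\mathcal L-\mathcal L^\star$ and $\ell=\max\{f(K_0),\varepsilon^2/(2\mu)\}$. By (4.3), $f>\ell$ on $\partial\mathcal B$.

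Suppose $K_k\in\mathcal B$ and $f(K_k)\le\ell$. Let $t\le\gamma$ be maximal such that the segment from $K_k$ to $K_k-tv$ lies in $\mathcal B$. The Hessian bound along this segment and $tL\le1$ give

$$\begin{aligned}
f(K_k-tv)&\le f(K_k)-t\langle\nabla\mathcal L(K_k),v\rangle+\tfrac t2\|v\|_F^2\\
&=f(K_k)-\tfrac t2\|\nabla\mathcal L(K_k)\|_F^2+\tfrac t2\|v-\nabla\mathcal L(K_k)\|_F^2\\
&\le(1-t\mu)f(K_k)+t\mu\,\frac{\varepsilon^2}{2\mu}\le\ell.
\end{aligned}\tag{A.6}$$

The last line uses Assumption 2 and $t\mu\le1$. The endpoint is therefore interior to $\mathcal B$, and maximality forces $t=\gamma$. Induction proves (i), and iterating (A.6) proves (ii). ∎

### A.5 Nearly homogeneous families and proof of Corollary 1

The next lemma is a qualitative form of the gradient-dominance results of Fujinami et al. (2025) and Lee & Matni (2026). We use the following single-system facts (Fazel et al., 2018; Bu et al., 2019). For a stabilisable system with positive definite cost and noise matrices, the cost has compact sublevel sets and exactly one stationary point. That point is the global minimiser, and the Hessian there is positive definite.

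**Lemma 4.** *Let $R_x\succ0$, and fix a stabilisable nominal system with cost $J^\circ$ and minimiser $K^\circ$. Let $\mathcal B$ be a compact set of gains stabilising it, with $K^\circ$ in its interior. For all families in a sufficiently small neighbourhood of this system, $\mathcal B\subset\mathcal K$ and $J$ is gradient dominant on $\mathcal B$. Moreover, $J$ has a unique global minimiser $K^\star$, and*

$$J(K)-J(K^\star)\ge c\min\{\|K-K^\star\|_F^2,1\}\quad\text{for all }K.$$

*The constants are uniform over these families. As the neighbourhood shrinks, $J\to J^\circ$ in $C^2(\mathcal B)$ and $K^\star\to K^\circ$, uniformly.*

*Proof.* Stability is an open condition, and the cost is jointly smooth in the system and a stabilising gain. This gives $\mathcal B\subset\mathcal K$ and the $C^2$ convergence. Hence there is a fixed closed ball $\mathcal B_0\subset\operatorname{int}\mathcal B$ about $K^\circ$ on which $J$ is uniformly strongly convex, while $\|\nabla J\|_F$ is bounded below on $\mathcal B\setminus\mathcal B_0$.

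We claim that, for some $\iota>0$, every sufficiently close system has cost at least $J^\circ(K^\circ)+\iota$ outside $\mathcal B_0$. Otherwise there are systems tending to the nominal one and gains $K_j\notin\mathcal B_0$ whose costs have limit superior at most $J^\circ(K^\circ)$. Each cost equals $\mathrm{Tr}(P_j\Sigma_h)+\mathrm{Tr}(R_u\Sigma_\eta)$, where $P_j=R_{K_j}+A_{K_j}^\top P_jA_{K_j}$. Thus $P_j$ and $K_j$ are bounded.

A subsequential limit $(K,P)$ solves the nominal Lyapunov equation with $P\succeq0$. Since $R_x\succ0$, the gain $K$ is stabilising. Its cost is at most $J^\circ(K^\circ)$, so $K=K^\circ$. This contradicts $K_j\notin\mathcal B_0$.

The global minimiser therefore lies in $\mathcal B_0$. It is unique and tends to $K^\circ$ by strong convexity. Strong convexity gives both inequalities on $\mathcal B_0$. Elsewhere, growth follows from the gap $\iota$, and gradient dominance follows from the gradient lower bound and the boundedness of $J$ on $\mathcal B$. ∎

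**Proof of Corollary 1.** For (a), $\mathcal L$ is $\mu$-strongly convex on the ball, which gives Assumption 2. Since $K_0$ minimises the quadratic $\mathcal R$,

$$\sigma_{\min}\|K_b-K_0\|_F^2\le\mathcal R(K_b)\le\epsilon_b^2.$$

Every boundary point $K$ is therefore at a distance $r\ge r_0$ from $K_0$. Using $\nabla\mathcal L(K_0)=\nabla J(K_0)$, we obtain

$$\mathcal L(K)-\mathcal L(K_0)\ge r\big(\mu r/2-\|\nabla J(K_0)\|_F\big)>0.$$

The minimiser is thus interior, and its distance from $K_0$ is at most $\|\nabla J(K_0)\|_F/\mu<r_0/2$. Hence $\mathcal L-\mathcal L^\star\ge\mu r_0^2/8>\varepsilon^2/(2\mu)$ on the boundary. This proves (4.3).

For (b), apply Lemma 4. Since $J^\circ=J^\circ(K_0)+1$ on $\partial\mathcal B$, uniform convergence gives $J\ge J(K_0)+\frac12$ there. Thus (4.3) holds when $\varepsilon^2<\mu$. ∎

### A.6 Proof of Theorem 2

Each class below lies in a small neighbourhood of a nominal system. We take $K_0=K^\circ$ and let $\mathcal B$ be a small ball about it. Lemma 4 makes the class regular.

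**A two-point reduction.** Suppose two distributions have data laws within total variation distance $1/2$. Let $J_0,J_1$ be their costs, with minimisers $K_0^\star,K_1^\star$, and put

$$\Delta=\|\nabla J_1(K_0^\star)-\nabla J_0(K_0^\star)\|_F.$$

Smoothness gives $\|K_0^\star-K_1^\star\|_F\ge c\Delta$. The test that chooses the minimiser nearest to $\hat K$ errs with probability at least $1/4$ under one distribution. By Lemma 4 and the boundedness of $\Delta$, the error $c\Delta^2$ is unavoidable. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

**The scalar family.** For (a) and (b), take

$$x'=b(x+u)+\omega,\qquad K_\delta=1,\qquad R_x=\tfrac12,\qquad R_u=1,\qquad \Sigma_\eta=\sigma^2.$$

Writing $y=1-K$, the cost is

$$J_\delta=\frac{(\frac12+(1-y)^2)(\sigma^2b^2+\Sigma_\omega)}{1-b^2y^2}+\sigma^2,\qquad \partial_yJ_\delta\big|_{y=1/2}=\frac{(\sigma^2b^2+\Sigma_\omega)(b^2-1)}{(1-b^2/4)^2}. \tag{A.7}$$

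The nominal system has $b=\Sigma_\omega=1$ and minimiser $y=\frac12$. Its coverage there is

$$\frac4{\tau\Sigma_0}+\frac1{(1-2\tau)\sigma^2}.$$

Choose $\tau$ small, then $\Sigma_0$ large, and then shrink $\mathcal B$ and the neighbourhood. This makes $\kappa(\mathcal B)$ arbitrarily close to $\sigma^{-2}$.

**Proof of (a).** Take $\sigma=2$ and $\Sigma_\omega=1$. By (A.7), $\partial_b\partial_yJ_\delta\ge c$ near the nominal point.

First compare point masses at $b=1$ and $b=1+c_0/\sqrt{mN}$, with $c_0$ small. Since $x'=b\eta+\omega$, the divergence between the data laws is $2c_0^2$. Here $\Delta\ge c/\sqrt{mN}$.

Next compare distributions on $\{1,1+h/2\}$ that give the second point masses $\frac12$ and $\frac12+\frac1{4\sqrt m}$. Even if all configurations are revealed, the divergence is at most $1/4$. Here $\Delta\ge ch/\sqrt m$. The larger of the two bounds proves (a). ∎

**Proof of (b).** Choose $\sigma<1$ with $\sigma^{-2}<\kappa_0$, and fix $\sigma<r_1<r_2<1$. Consider all distributions on the systems

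$$b=1+t/\sigma,\qquad \Sigma_\omega=1-t^2,\qquad 0\le t\le t_0.$$

Take $t_0<\min\{r_2,1-r_2\}$ small enough that Lemma 4 applies and every minimiser satisfies $y/(\sigma(1-y))\ge1/r_1$. This is possible because the minimisers tend to $y=\frac12$.

*Step 1: two priors.* For $n\ge2$, let $\varpi_n$ be the signed measure with mass $2^{-n}(-1)^{n-j}\binom nj$ at $jt_0/n$, for $j=0,\dots,n$. Its positive and negative parts each have mass $\frac12$. Add mass $\frac12$ at zero to each part to obtain two probability distributions.

The integral formula for an $n$th finite difference gives

$$\int F\,d\varpi_n=a_n\,\mathbb E\frac{F^{(n)}(\tilde t)}{n!},\qquad a_n=n!\Big(\frac{t_0}{2n}\Big)^n, \tag{A.8}$$

where $\tilde t$ is the average of $n$ independent uniform variables on $[0,t_0]$.

*Step 2: the data laws are close.* An episode is equivalent to $(x,\eta/\sigma,x'-\eta)$. Its first coordinate is independent of the other two and has a law free of $t$. The other two are standard normal with correlation $t$.

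Let $\mathsf L_t$ be the likelihood ratio of $N$ episodes relative to $t=0$. Mehler's formula gives the likelihood ratio of one pair $(v,v')$ as $\sum_kt^kH_k(v)H_k(v')$, where the $H_k$ are the orthonormal Hermite polynomials. Hence $\mathsf L_t=\sum_kt^k\ell_k$, with the $\ell_k$ orthogonal under $t=0$ and $\|\ell_k\|_2^2=\binom{N+k-1}k$.

Thus $t\mapsto\mathsf L_t$ is an $L^2$-valued holomorphic function on the unit disc. Cauchy's estimate gives $\|\mathsf L_t^{(n)}/n!\|_2\le C_Nr_2^{-n}$ on $[0,t_0]$. Both mixture likelihood ratios are at least $\frac12$. By (A.8), their chi-squared divergence for one configuration is at most

$$2\Big\|\int\mathsf L_t\,d\varpi_n\Big\|_2^2\le C_Nv_n^2,\qquad v_n:=a_nr_2^{-n}. \tag{A.9}$$

*Step 3: the gradients differ.* In this family, $\sigma^2b^2+\Sigma_\omega=1-\sigma^2+2\sigma^2b$. Expanding (A.7) gives

$$\partial_yJ_\delta=(1-\sigma^2+2\sigma^2b)\Big[-2(1-y)+\sum_{k\ge1}b^{2k}y^{2k-1}\big\{k+2k(1-y)^2-2y(1-y)\big\}\Big].$$

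The expression in braces is at least $\frac12$. Hence the coefficient of $b^j$ is at least $cy^j$ for every $j\ge2$. Since $b\ge1$, at a minimiser we have

$$\frac{\partial_t^n\partial_yJ_\delta}{n!}\ge c\sigma^{-n}\sum_{j\ge n}\binom jny^j=\frac{c\,y^n}{\sigma^n(1-y)^{n+1}}\ge cr_1^{-n}.$$

Equation (A.8) now gives $\Delta\ge cv_n(r_2/r_1)^n$.

*Step 4: choice of $n$.* Put $\vartheta=t_0/(2er_2)$. Then $\vartheta\le v_{n+1}/v_n\le\frac12$ and $v_n\ge\vartheta^n$. Choose the smallest $n\ge2$ with $mC_Nv_n^2\le\frac12$, where we may assume $C_N\ge1$. By (A.9), the two-point reduction applies.

Minimality gives $v_n^2\ge c_N/m$. Also $\vartheta^{2n}\le1/m$, so $2n\ge\log m/\log(1/\vartheta)$. Therefore

$$\Delta^2\ge c_Nm^{-\beta},\qquad \beta=1-\frac{\log(r_2/r_1)}{\log(1/\vartheta)}<1.$$

The exponent does not depend on $N$. ∎

**Proof of (c).** Put $t=h/2$ and take

$$A=I+tO,\qquad B=K_\delta=R_u=\Sigma_0=\Sigma_\eta=I,\qquad R_x=\tfrac12I,\qquad \Sigma_\omega=\varsigma I,$$

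with $\varsigma>0$ fixed and small enough that $\kappa(\mathcal B)<1$. Under $\rho_+$ and $\rho_-$, let $O$ be uniform on the orthogonal matrices of determinant $+1$ and $-1$, respectively. The nominal minimiser is $I/2$.

*Step 1: the data laws coincide.* The density of a record of at most $n-1$ transitions depends on $O$ only through its action on their starting states. Some reflection $\Pi$ fixes all these states. The map $O\mapsto O\Pi$ preserves this density and exchanges $\rho_+$ with $\rho_-$. The two mixture densities are therefore equal.

For Remark 3, note that the demonstrations follow $x'=tOx+\eta+\omega$. At every time, the state is centred Gaussian with a scalar covariance that does not depend on $O$. The same reflection argument thus applies to each individual transition of a longer episode.

*Step 2: reduction to scalar gains.* Both distributions are invariant under orthogonal conjugation. Their minimisers are unique by Lemma 4, so they have the form $(1-y)I$. For such a gain, $A_K=yI+tO$ is normal and $\Sigma^K=(1+\varsigma)(I-A_KA_K^\top)^{-1}$. Hence

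$$J_\pm=n+(1+\varsigma)\big(\tfrac12+(1-y)^2\big)\sum_{k\ge0}\frac{(yt)^k\,\mathbb E_\pm\mathrm{Tr}(O+O^\top)^k}{(1-y^2-t^2)^{k+1}}. \tag{A.10}$$

*Step 3: the first differing moment.* A monomial involving fewer than $n$ columns of $O$ has the same mean under both laws, since an unused column can be negated. Thus the means of $\mathrm{Tr}\,O^k$ agree for $0\le k<n$.

In $\mathrm{Tr}\,O^n=\sum O_{i_1i_2}\cdots O_{i_ni_1}$, only the $n!$ terms with distinct indices can differ. Each is $\prod_iO_{i,\pi(i)}$ for an $n$-cycle $\pi$. Under Haar measure on the full orthogonal group, invariance under column permutations and $(\det O)^2=1$ give

$$\mathbb E\Big[\det O\prod_iO_{i,\pi(i)}\Big]=\frac{\operatorname{sgn}\pi}{n!}.$$

Since $(\mathbb E_+-\mathbb E_-)F=2\mathbb E[F\det O]$, the means of $\mathrm{Tr}\,O^n$ differ by $2(-1)^{n-1}$. Using $O^\top=O^{-1}$ in (A.10), we obtain

$$J_+-J_-=4(-1)^{n-1}(1+\varsigma)\,t^n\,\frac{\frac12+(1-y)^2}{1-y^2}\Big(\frac y{1-y^2}\Big)^n+O(t^{n+1}).$$

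The remainder bound also holds for its $y$-derivative near $\frac12$. At $y=\frac12$, the first fraction has derivative zero and the second has positive derivative. The minimisers tend to $y=\frac12$ as $h\to0$, so $\Delta\ge ch^n$ for small $h$. The two-point reduction proves (c). ∎
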